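\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Optimality Proof for Clipped String Tautening under
Non-Ideal Circuit Power Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the minimum-energy offline schedule for
$A$ data arrivals and $D$ deadlines, over a time-invariant channel with
non-ideal circuit power, is a clipped taut string that can be computed in
${\cal O}(A+D)$ arithmetic operations. The instance is assumed feasible and
sorted by time, the power function differentiable, increasing and strictly
convex, and the most energy-efficient rate known. This is the main theorem of
Nan, Chen and Wang and Ni with a necessary correction: the pseudocode in
their 2014 preprint can return an infeasible schedule and can take quadratic
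time. Our proof keeps one optimal schedule for each price of data and imposes
the constraints one by one, each by the same one-line identity. It needs no
convex reformulation, duality theorem or geometric case analysis. It also
covers time-varying channels with the Shannon power function, where it uses
$A+D$ exact solutions of scalar water-level equations.
\end{abstract}

\section{Introduction}

A battery-powered transmitter saves energy by sending slowly, and deadlines
limit how slow it can be. For negligible circuit power, this trade-off was
resolved by lazy scheduling \cite{Uysal} and, with individual deadlines, by a
string pulled taut between the arrival and deadline curves \cite{Zafer}. A
linear-time shortest-path method for the corresponding processor scheduling
problem appears in \cite{Gaujal}.

Circuit power makes very slow transmission wasteful, so that a critical rate
emerges below which it is better to switch on and off \cite{Irani,Xu,Jin}.
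Nan, Chen, Wang and Ni \cite{Nan} combined this rate with the taut string.
Their Theorem~1 asserts that a clipped string-tautening algorithm finds an
optimal schedule in linear time. Their argument passes through a convex
reformulation, the Karush--Kuhn--Tucker (KKT) conditions, a case analysis of
successive bends, and a construction of multipliers.

Other routes can be assembled from neighboring fields. D\"umbgen and Kovac
\cite{Dumbgen} maintain two candidate strings and restore their optimality
conditions after each step. Schoot Uiterkamp \emph{et al.} \cite{Schoot1}
solve growing prefix problems with the help of a monotonicity lemma. The work
closest to ours is Johnson's linear-time dynamic program for total-variation
denoising \cite{Johnson}, in the form given by Kolmogorov, Pock and Rolinek
\cite[Sec.~4]{KPR}. Clipping a monotone function, storing it in a two-ended
list, and recovering the solution by backward clipping are their ideas, and
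our algorithm adapts them. To apply their result here, one would eliminate the
on-times, reduce the resulting convex cost to a quadratic one \cite{Schoot2},
dualize to a denoising problem, and justify the dynamic program through
min-convolutions and their subgradients. Pricing a resource is also classical
\cite{Everett}. In energy storage, trial schedules indexed by a price are used
in \cite{Cruise}, and a forward--backward method based on Legendre transforms
in \cite{Girard}.

Our contribution is a proof in which those four steps disappear. We pay the
transmitter a price per unit of data and carry along a best schedule for every
price. When a new constraint appears, all the schedules that violate it are
replaced by one that meets it exactly. Identity (\ref{identity}) shows that
they remain best. The argument works on the original non-convex problem, and
it proves feasibility and optimality in the same induction. The whole proof,
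including the running time, is in Appendices~A--C and uses no cited result.

Theorem~1 of \cite{Nan} cannot be proved for the pseudocode exactly as
printed, because both of its claims fail on the examples in Section~V. We
prove both claims, for the same problem, for a corrected procedure. We also
show that our output is the schedule obtained from the printed procedure when
clipping is postponed to the end, and that the printed procedure is optimal
whenever its output is feasible. These remarks concern the March 2014
preprint; we have not examined the later journal version.

Section~II fixes the model. Sections~III and IV treat time-invariant and
time-varying channels. Section~V works through two examples, and Section~VI
concludes.

\section{System Models}

We use the model of \cite{Nan}. Sending at rate $r\ge0$ takes power
$P(r)\ge0$, where $P$ is differentiable, increasing and strictly convex. The
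standard example is the Shannon function $P(r)=(e^r-1)/|h|^2$ for a channel
coefficient $h\neq0$.

\subsection{Data Arrival and Deadline Processes}

The arrival and deadline instants $0=t_0<\cdots<t_N=T$ cut time into epochs of
lengths $L_n=t_n-t_{n-1}$. An amount $a_i\ge0$ arrives at $t_{\alpha_i}$ for
$0\le i<A$, where $0=\alpha_0<\cdots<\alpha_A=N$. An amount $d_j\ge0$ falls
due at $t_{\delta_j}$, where $0<\delta_1<\cdots<\delta_D=N$. Both totals equal
$G$, and both lists are given in advance in time order. If $S_n$ is the amount
sent by $t_n$, the causality and deadline constraints are
\begin{equation}\label{constraints}
S_{\alpha_i}\le a_0+\cdots+a_{i-1}\quad(1\le i\le A),\qquad
S_{\delta_j}\ge d_1+\cdots+d_j\quad(1\le j\le D).
\end{equation}
We assume that they can be met.

Number these $K:=A+D$ constraints in time order, with the deadline first when
two share an instant. Constraint $k$ then reads $S_{n_k}\le y_k$ or
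$S_{n_k}\ge y_k$, and we put $n_0=y_0=0$. Since a feasible sequence $S_n$ is
nondecreasing,
\begin{equation}\label{order}
0\le y_k\le G,\qquad\text{and}\qquad
y_j\le y_k\ \text{ whenever $j<k$ and $j$ is a deadline.}
\end{equation}

\subsection{Non-Ideal Circuit Power Consumption}

The circuit draws power $\rho>0$ while the transmitter is on, and none while
it is off. An \emph{action} in epoch $n$ is a pair $(r,l)$ consisting of a
rate $r\ge0$ and an on-time $0\le l\le L_n$. It sends $rl$ units of data and
uses energy $(P(r)+\rho)l$.

As in \cite{Nan}, we assume that the energy per unit of data,
$(P(r)+\rho)/r$, has a minimizer $r_{ee}>0$, which is computed beforehand. It
exists for the Shannon function. Differentiating at $r_{ee}$ gives
\begin{equation}\label{tangent}
P(r_{ee})+\rho=P'(r_{ee})\,r_{ee}.
\end{equation}

\section{Time-Invariant Channel}

A \emph{schedule} $x$ is a sequence of actions $(r_n,l_n)$ for an initial run
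of epochs. Write $E(x)$ for its total energy and $S(x)$ for its total data.
Over schedules for all $N$ epochs, the problem is
\begin{equation}\label{problem}
\min\ \sum_{n=1}^N (P(r_n)+\rho)\,l_n\qquad
\text{s.t. (\ref{constraints}) holds for } S_n=\sum_{m\le n}r_ml_m .
\end{equation}

\subsection{Prices and Optimality}

A transmitter that is paid $w$ per unit of data minimizes $E-wS$. We index
prices by a \emph{level} $v\ge0$, which in this section is the average rate
over an epoch. Define the price $w(v)$ and the action $u_n(v)$ by
\begin{equation}\label{action}
w(v):=P'(s),\qquad u_n(v):=\Bigl(s,\ \frac{vL_n}{s}\Bigr),\qquad
\text{where } s=\max\{v,r_{ee}\}.
\end{equation}

\begin{lemma}\label{lem:epoch}
The action $u_n(v)$ minimizes $[P(r)+\rho-w(v)r]\,l$ over all actions $(r,l)$
in epoch $n$.
\end{lemma}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

This action sends $\Phi_n(v)=vL_n$ units. With $V:=G/\min_nL_n$, we therefore
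have the following two properties on $[0,V]$. They are all that the optimality
proof will use about the channel.
\begin{itemize}
\item[(P1)] The price $w(v)$ is nondecreasing, and $u_n(v)$ minimizes
$E-w(v)S$ in epoch $n$.
\item[(P2)] The amount $\Phi_n(v)$ sent by $u_n(v)$ is continuous and
nondecreasing, with $\Phi_n(0)=0$ and $\Phi_n(V)\ge G$.
\end{itemize}

Let $X$ be any set of schedules. Call $(x_v)_{0\le v\le V}$ a \emph{price
family} for $X$ if each $x_v$ minimizes $E-w(v)S$ over $X$, and $S(x_v)$ is
continuous and nondecreasing in $v$.

\begin{lemma}\label{lem:freeze}
Let $w$ be nondecreasing, let $(x_v)$ be a price family for $X$, and let
$S(x_c)=y$. Then $(x_{\min\{v,c\}})$ is a price family for
$\{x\in X:S(x)\le y\}$, and $(x_{\max\{v,c\}})$ is a price family for
$\{x\in X:S(x)\ge y\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

Thus a constraint is imposed by freezing the family on one side of a level at
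which the constraint is tight. The set $X$ need not be convex, and neither the
minimizers nor $c$ need be unique.

\subsection{Optimal Transmission Schedule}

We apply Lemma~\ref{lem:freeze} once for each constraint $k$, at a level
$c_k$. Put
\[
\pi_k(v):=\begin{cases}
\min\{v,c_k\},& k\text{ a causality constraint},\\
\max\{v,c_k\},& k\text{ a deadline},
\end{cases}
\qquad
\Psi_{jk}(v):=y_j+\sum_{n_j<n\le n_k}\Phi_n(v).
\]
Here $\Psi_{jk}(v)$ is the amount sent by $t_{n_k}$ if constraint $j$ is tight
and level $v$ is used after it. Algorithm~F finds the $c_k$ with a list $Q$ of
\emph{pieces} $([p,q],j)$. Such a piece records that the levels in $[p,q]$
were last frozen by constraint $j$, with $j=0$ meaning never.

\medskip
\hrule\smallskip
\noindent{\bf Algorithm F}\quad Clipped String Tautening by Freezing
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\State let $Q$ consist of the single piece $([0,V],0)$
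\For{$k=1,\ldots,K$}
  \If{$k$ is a causality constraint}
    \State while the last piece $([p,q],j)$ has $\Psi_{jk}(p)>y_k$, delete it
    \State in the last remaining piece, find $c_k\in[p,q]$ with
           $\Psi_{jk}(c_k)=y_k$
    \State replace that piece by $([p,c_k],j),\ ([c_k,V],k)$
  \Else
    \State while the first piece $([p,q],j)$ has $\Psi_{jk}(q)<y_k$, delete it
    \State in the first remaining piece, find $c_k\in[p,q]$ with
           $\Psi_{jk}(c_k)=y_k$
    \State replace that piece by $([0,c_k],k),\ ([c_k,q],j)$
  \EndIf
\EndFor
\State $v\gets c_K$
\For{$k=K,\ldots,1$}
  \State $v\gets\pi_k(v)$, and then $v_n\gets v$ for all $n_{k-1}<n\le n_k$
\EndFor
\State \Return the actions $u_1(v_1),\ldots,u_N(v_N)$
\end{algorithmic}
\smallskip\hrule
\medskip

\begin{theorem}\label{thm:static}
Under the assumptions of Section~II, Algorithm~F returns an optimal schedule
for (\ref{problem}) in ${\cal O}(A+D)$ arithmetic operations and comparisons,
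in the worst case.
\end{theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

The three modes found in \cite{Nan} can be read off (\ref{action}). Epoch $n$
is off if $v_n=0$, on-off at rate $r_{ee}$ if $0<v_n\le r_{ee}$, and on
throughout at rate $v_n$ if $v_n>r_{ee}$.

\subsection{Visualization of the Optimal Policy}

This subsection identifies our output with the policy of \cite{Nan};
Theorem~\ref{thm:static} does not depend on it. Let $\Gamma$ be the
piecewise-linear curve through the points $(t_n,S_n)$ of the output. Its slope
in epoch $n$ is $v_n$.

\begin{lemma}\label{lem:bend}
The slope of $\Gamma$ rises only at a tight causality constraint and falls
only at a tight deadline.
\end{lemma}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

So $\Gamma$ is the taut string, and (\ref{action}) clips its slopes at
$r_{ee}$, as pictured in \cite[Sec.~III-C]{Nan}.

Algorithm~1 of \cite{Nan} is the following \emph{scan}, run with the floor
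$\gamma=r_{ee}$. Assign to constraint $k$ the slope
$\max\{\gamma,y_k/t_{n_k}\}$, and visit $t_1,t_2,\ldots$ in turn. Keep the
least causality slope $r^+$ and the greatest deadline slope $r^-$ seen so far,
initially $\infty$ and $0$. Keep also the latest epoch indices $\tau^+,\tau^-$
attaining them, initially $0$. Stop after the first instant at which
$r^->r^+$, or $r^-=r^+$ and $\tau^-\ge\tau^+$. Return
$(\tau,r)=(\tau^-,r^-)$ if $\tau^-<\tau^+$, and $(\tau^+,r^+)$ otherwise. Use
rate $r$ through epoch $\tau$, with on-times that make the returned constraint
tight. Then restart on the remaining instance.

\begin{lemma}\label{lem:scan}
(i) With $\gamma=0$, the scan produces the rates $v_1,\ldots,v_N$. Clipping
them afterwards by (\ref{action}) therefore gives the output of Algorithm~F.
(ii) With $\gamma=r_{ee}$, the schedule produced by the scan is optimal
whenever it is feasible.
\end{lemma}
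\begin{IEEEproof}
See Appendix~E.
\end{IEEEproof}

\section{Generalization to Time-Varying Channel}

Now let epochs also end at channel changes, and let epoch $n$ have the power
function $P_n(r)=(e^r-1)/|h_n|^2$ with a known $h_n\ne0$. Write $r_{ee}(h_n)$
for its most efficient rate, and put $\theta_n:=P_n'(r_{ee}(h_n))>0$. We only
have to supply levels that satisfy (P1) and (P2).

The best amount to send in epoch $n$ jumps when the price passes $\theta_n$.
We use the standard device of spreading each jump over an interval. Let $w(v)$
start at $w(0)=0$ and grow at unit speed, except that it pauses for a unit
interval at each distinct value among the $\theta_n$. If
$[\sigma_n,\sigma_n+1]$ is the pause at $\theta_n$, set
\begin{equation}\label{tvaction}
u_n(v):=\begin{cases}
\bigl(r_{ee}(h_n),\ L_n\max\{0,v-\sigma_n\}\bigr),& v\le\sigma_n+1,\\
\bigl(\log(|h_n|^2w(v)),\ L_n\bigr),& v>\sigma_n+1.
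\end{cases}
\end{equation}
Let $V$ be a level whose price exceeds every $\theta_n$ and every
$e^{G/L_n}/|h_n|^2$. A level can be stored as the pair (price, elapsed part of
the pause) and compared lexicographically, so the $\theta_n$ need not be
sorted.

\begin{theorem}\label{thm:varying}
For a feasible instance with the power functions $P_n$ and known rates
$r_{ee}(h_n)$, Algorithm~F with the actions (\ref{tvaction}) returns a
minimum-energy schedule. It uses $A+D$ exact solutions of equations
$\Psi_{jk}(c)=y_k$, at most $2(A+D)$ further evaluations of the sums
$\Psi_{jk}$, and ${\cal O}(N)$ other operations.
\end{theorem}
\begin{IEEEproof}
See Appendix~F.
\end{IEEEproof}

The bound ${\cal O}(A+D)$ in \cite[Theorem~2]{Nan} counts the instants
visited, each of which requires a water-level equation.
Theorem~\ref{thm:varying} achieves that count. It is not a count of arithmetic
operations, since there are $N$ channel states to read. We make no claim about
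the printed Algorithm~2 of \cite{Nan}.

\section{Numerical Results}

Both examples can be checked by hand. Take $P(r)=e^r-1$ and $\rho=1$, so that
$r_{ee}=1$.

\emph{Clipping during the scan can destroy feasibility.} Let one packet arrive
at time $0$ and two more at $t_1=3$, all due at $t_2=4$. The constraints are
$S_1\le1$, $S_2\ge3$ and $S_2\le3$. The printed algorithm raises their slopes
$1/3$, $3/4$, $3/4$ to $1$, and returns rate $1$ for both epochs. At that rate
$S_2\le S_1+1\le2$, so no choice of on-times is feasible. Algorithm~F finds
$c_1=1/3$ and $c_2=c_3=2$, hence $v_1=1/3$ and $v_2=2$. Its actions are
$(1,1)$ and $(2,1)$, with energy $e+e^2$.

\emph{Restarting the scan can take quadratic time.} Let $t_n=n$, let $2i+1$
packets arrive at each time $i<N$, and let all be due at $t_N$. Then
$A+D=N+1$, and the causality constraints are $S_n\le n^2$. A scan started at
$(m,m^2)$ sees the increasing slopes $n+m\ge1$ for $n>m$. It meets no deadline
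before $t_N$, so it runs to the end, and it then advances by one epoch. In all
it visits $N(N+1)/2$ instants, with either floor.

\section{Conclusion}

For feasible offline instances, one freezing identity proves the optimality of
clipped string tautening on a time-invariant channel, and of its water-level
analogue on a time-varying Shannon channel. Recording where the family was
frozen gives a worst-case linear algorithm in the first case, and a linear
number of water-level equations in the second.

\appendix

\subsection{Proof of Lemma~\ref{lem:epoch}}

Let $s=\max\{v,r_{ee}\}$ and $g(r):=P(r)+\rho-w(v)r$. Since $g$ is convex and
$g'(s)=0$, its minimum is $g(s)$. By (\ref{tangent}),
\[
g(s)\le g(r_{ee})=[P'(r_{ee})-P'(s)]\,r_{ee}\le0,
\]
and $g(s)=0$ if $s=r_{ee}$. Hence every action has $g(r)l\ge g(s)L_n$. The
action $u_n(v)$ attains this bound, because its on-time is $L_n$ unless
$s=r_{ee}$.

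\subsection{Proof of Lemma~\ref{lem:freeze}}

Consider the constraint $S\le y$. For $v\le c$, the schedule $x_v$ satisfies
it and so remains a minimizer. For $v>c$, write
\begin{equation}\label{identity}
E-w(v)S=\bigl[E-w(c)S\bigr]+\bigl[w(c)-w(v)\bigr]S .
\end{equation}
On $\{x\in X:S(x)\le y\}$, the schedule $x_c$ minimizes both terms: the first
by hypothesis, and the second because $w(c)\le w(v)$ and $S(x_c)=y$. The
amount $S(x_{\min\{v,c\}})=\min\{S(x_v),y\}$ is continuous and nondecreasing.
For the constraint $S\ge y$, reverse the inequalities; the amount becomes
$\max\{S(x_v),y\}$.

\subsection{Proof of Theorem~\ref{thm:static}}

\emph{Optimality.} Let $X_k$ be the set of schedules for epochs
$1,\ldots,n_k$ that satisfy constraints $1,\ldots,k$. We build a price family
$(x^k_v)$ for $X_k$, starting from the empty schedule at $k=0$.

Let $z_v$ be $x^{k-1}_v$ followed by the actions $u_n(v)$ for
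$n_{k-1}<n\le n_k$. The cost $E-wS$ adds over epochs, and constraints
$1,\ldots,k-1$ do not involve the new epochs. By (P1) and (P2), $(z_v)$ is
therefore a price family for the schedules of this length that satisfy those
constraints. Its amount $H_k(v):=S(z_v)$ obeys
\begin{equation}\label{ends}
H_k(0)\le y_k\le H_k(V).
\end{equation}
Indeed, at level $0$ epochs add nothing, so the amount can have been raised
only by earlier deadlines $j$, to values $y_j\le y_k$; see (\ref{order}). At
level $V$, epoch $n_k$ alone added at least $G\ge y_k$. Since then at most a
deadline has been imposed, which cannot lower the amount.

By continuity, $H_k(c_k)=y_k$ for some $c_k$. For any such $c_k$,
Lemma~\ref{lem:freeze} shows that
\begin{equation}\label{recursion}
x^k_v:=z_{\pi_k(v)}
\end{equation}
is a price family for $X_k$. Finally, $X_K$ is the feasible set of
(\ref{problem}), and $S=G$ throughout it. So every $x^K_v$ minimizes $E$ on
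that set. The second loop of Algorithm~F unrolls (\ref{recursion}) to write
out $x^K_{c_K}$.

\emph{Computation of the $c_k$.} We claim that after step $k$ of the first
loop, the intervals of $Q$ lie end to end and cover $[0,V]$, and that
$S(x^k_v)=\Psi_{jk}(v)$ on each piece $([p,q],j)$. This is clear for $k=0$. If
it holds for $k-1$, then $H_k=\Psi_{jk}$ on each of the same pieces.

Let $k$ be a causality constraint; a deadline is the mirror image. By
(\ref{ends}), the first piece is not deleted. The last surviving piece has
$H_k(p)\le y_k\le H_k(q)$, because $q$ is either $V$ or the left end of a
deleted piece. So the algorithm finds a level with $H_k(c_k)=y_k$. The new
amount equals $H_k$ on $[0,c_k]$ and $y_k=\Psi_{kk}$ on $[c_k,V]$, which is
what the new list records.

\emph{Running time.} Each step adds one piece, so there are at most $K$
deletions. The loop thus makes at most $2K$ tests and solves $K$ equations.
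Each takes constant time, since
$\Psi_{jk}(v)=y_j+(t_{n_k}-t_{n_j})v$; if this is constant, take $c_k=p$.
Merging the input lists, forming the $y_k$ and $V$, and writing the output
take ${\cal O}(K+N)$ operations, and $N\le K=A+D$.

\subsection{Proof of Lemma~\ref{lem:bend}}

If the second loop enters step $k$ with level $v$, the output on epochs
$1,\ldots,n_k$ is $x^k_v$. If that step changes the level, then
$\pi_k(v)=c_k$, so $S_{n_k}=H_k(c_k)=y_k$. The loop passes from $v_{n+1}$ to
$v_n$ through the constraints at $t_n$. Only a causality constraint can lower
the level, and only a deadline can raise it.

\subsection{Proof of Lemma~\ref{lem:scan}}

The two constraints at $t_N$ have equal slopes, so a scan stops at some
instant $t_m$. Suppose that it returns $(\tau,r)$, with $\gamma=0$ or
$r>\gamma$. We show that $\Gamma(t)=rt$ on $[0,t_\tau]$.

Let $r_0^-\le r_0^+$ be the values held just before $t_m$. If $\tau<m$, then
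$r$ is one of them. If $\tau=m$, then $\tau^+=\tau^-=m$, and feasibility at
$t_m$ forces $r^-=r^+=r$. In both cases $r_0^-\le r\le r_0^+$. As $\gamma=0$
or $r>\gamma$, the ray $t\mapsto rt$ satisfies every constraint before $t_m$.

Likewise, $r^+\le r\le r^-$ and $\Gamma\ge0$ give
$\Gamma(t_{\tau^+})\le rt_{\tau^+}$ and $\Gamma(t_{\tau^-})\ge rt_{\tau^-}$.
Hence $\Gamma$ meets the ray at some $t^*\in[t_\tau,t_m]$. If $\Gamma(t)-rt$
had a positive maximum on $[0,t^*]$, the slope would fall at the last
maximizer. By Lemma~\ref{lem:bend} a deadline would be tight there, and the
ray would violate it. A negative minimum would give a violated causality
constraint in the same way. So $\Gamma$ equals the ray on $[0,t^*]$.

This argument uses only that $\Gamma$ is feasible, is nondecreasing and obeys
Lemma~\ref{lem:bend}. Its tails inherit these properties, so (i) follows by
induction on the restarts.

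For (ii), it suffices by the same induction to show that a feasible first
segment begins some optimal schedule. For $r>r_{ee}$ this has just been
proved. If $r=r_{ee}$, a causality constraint was returned, since a deadline
is returned only when $r^->r^+\ge r_{ee}$. The segment then sends all $\Delta$
units that arrive before $t_\tau$, at the least possible energy per unit. Take
an optimal schedule, remove its first $\Delta$ units by shortening on-times,
and use the segment in epochs $1,\ldots,\tau$. The energy does not increase.
The later cumulative amounts become $\max\{S_n,\Delta\}$, which are feasible
because all later causality bounds are at least $\Delta$.

\subsection{Proof of Theorem~\ref{thm:varying}}

For $v\ge\sigma_n$, the action (\ref{tvaction}) is one of the actions of
Lemma~\ref{lem:epoch} for $P_n$, and its price there equals $w(v)$. For
$v<\sigma_n$, convexity and (\ref{tangent}) give
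$P_n(r)+\rho\ge\theta_nr\ge w(v)r$, so staying off is optimal. This proves
(P1). The two branches of (\ref{tvaction}) agree at $\sigma_n+1$, so $\Phi_n$
is continuous and nondecreasing. It vanishes at $0$, and $\Phi_n(V)\ge G$ by
the choice of $V$. This proves (P2). The optimality proof and the counts of
tests and equations in Appendix~C now apply unchanged. The remaining work is
${\cal O}(N)$, because $K\le2N$.

\end{document}
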